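# When does a max–sum Pareto front cost more than one of its points?

Claude

*Autonomous unpublished manuscript*

## Abstract

A workload is divided among $k$ processors, each described by a time table and an energy table over $m$ workload sizes. Khaleghzadeh, Manumachu and Lastovetsky compute the Pareto front of maximum time against total energy in time $O(k^3m^3\log(km))$. We ask how the cost of this front compares with the cost of one point on it.

For every fixed $k$ and polynomially bounded integer energies, we compute the whole front in randomized time $O(m^{2-\delta})$, where $\delta=\delta(k)>0$, with no assumption on the shapes of the tables. If the times are nondecreasing and $k\ge3$ is fixed, the front has exactly the exponent of one $(\min,+)$-convolution.

Both algorithms carry a factor $2^k$. Under the Orthogonal Vectors hypothesis, every truly subquadratic algorithm for the front needs an exponential factor, although one point does not. For pure dynamic programming we determine the cost of the front unconditionally: it is $m^2\min\{m,2^{k/2}\}$, up to factors polynomial in $k$.

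## 1. Introduction

Optimization problems with one *max* objective and one *sum* objective arise in path selection, network design and parallel computing [1, 2, 3, 4]. They are usually solved by putting a threshold on the max objective, minimizing the sum, and moving the threshold. This work asks how much of the effort can be shared between thresholds.

Our setting is the workload distribution problem of Khaleghzadeh, Manumachu and Lastovetsky [1]. Processor $i$ completes $x$ units of work in time $f_i(x)$ and with energy $g_i(x)$. A total of $n$ units must be distributed so as to minimize both $\max_i f_i(x_i)$ and $\sum_i g_i(x_i)$.

The measurements in [1] suggest which parameters matter. The platform has only five processors, while the tables have hundreds of entries. For matrix multiplication, all five time functions are increasing. For the Fourier transform, four are close to increasing and one is not. We therefore treat $k$ and the table length $m$ separately. We also count the *irregular* processors, meaning those whose time function fails to be nondecreasing.

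One Pareto point can be found by $(\min,+)$-convolutions, which are now known to have an exponent $\mu<2$ [5]. However, the front can have $m+1$ points even when $k=3$. Treating the thresholds separately gives only the exponent $1+\mu$. To go below quadratic time, an algorithm must spend less time per point than it takes to read one table.

Write $O^*(\cdot)$ to hide factors polynomial in $k$ and $\log m$. Our contributions are as follows.

- **Nondecreasing times.** The front, with a distribution for each point, is computable in time $O^*(2^km^\mu)$. For every fixed $k\ge3$, a smaller exponent would improve $(\min,+)$-convolution itself (Theorems 4.1 and 4.2).
- **Arbitrary times.** For each fixed $s$ there is $\delta_s>0$ such that instances with at most $s$ irregular processors take time $O^*(2^km^{2-\delta_s})$. In particular, the front is truly subquadratic for every fixed $k$ (Theorem 5.2).
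- **Many processors.** Under the Orthogonal Vectors hypothesis, time $2^{o(k)}m^{2-\varepsilon}$ is impossible, even if $f_i(x)=x$ for all $i$ (Theorem 6.1). One point takes time $O^*(m^\mu)$ for all $k$.
- **Pure dynamic programming.** The worst-case number of operations is $m^2\min\{m,2^{k/2}\}$, up to factors polynomial in $k$ (Theorems 7.1 and 7.2). The cost thus passes from quadratic to cubic as $k$ grows to $2\log_2m$.

Section 2 reviews earlier work, and Section 3 formulates the problem. Sections 4 and 5 give the algorithms. Sections 6 and 7 treat the dependence on $k$, and Section 8 concludes. The Appendix contains a convolution subroutine.

## 2. Related work

A distribution is *Pareto optimal* if no other distribution is at least as good in both objectives and better in one. The *Pareto front* is the set of objective vectors of these distributions.

### 2.1. Max–sum optimization and workload distribution

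Hansen [3] studies bicriteria path problems with a bottleneck objective. Bornstein et al. [4] reoptimize paths and trees as bottleneck thresholds change. Khaleghzadeh et al. [2] compute time–energy fronts for heterogeneous processors. The algorithm GBOPA of [1] solves the abstract discrete problem in time $O(k^3m^3\log(km))$.

For a fixed threshold, the problem is a multiple-choice knapsack problem with an equality constraint. Pawlewicz [10] and Zhou [11] give recent algorithms for multiple-choice knapsack, but without a moving bottleneck threshold. Work on Pareto sums [12] concerns two additive objectives.

### 2.2. Fast convolution

Cygan et al. [9] relate knapsack, $(\min,+)$-convolution and 3SUM. Alman and Vassilevska Williams [5] give the first truly subquadratic algorithms for the last two. Chan, Itakura, Ma and Yu [6] give a simpler method, which hashes 3SUM into a subset convolution of which only selected entries are needed. They also refute the $k$-SUM hypothesis for odd $k$. The method is developed further in [7].

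Our Appendix follows this method. We give a full proof of the unbalanced form that we need, but do not claim that subroutine as a contribution. The recursion in Section 4 is modelled on relaxed multiplication of power series [13].

### 2.3. Lower bounds

Many fine-grained hypotheses were refuted in 2026, including the Strong Exponential Time Hypothesis; see the account in [8]. To our knowledge, the Orthogonal Vectors hypothesis [19] remains open. Our reduction enforces consistency through Behrend's construction [15], as Abboud et al. [16] do for Subset Sum.

Our unconditional lower bound uses the parse-tree method of Jerrum and Snir [17]. Jukna [18] surveys its use for dynamic programming.

### 2.4. Summary

The cited results give a subquadratic algorithm for one point and a slightly subcubic algorithm for the front. We know of no earlier subquadratic algorithm for the front, and no earlier lower bound that separates it from one point.

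## 3. Formulation of the problem

Let $K=\{0,\dots,k-1\}$. The input consists of an integer $n$ and functions $f_i,g_i$ on $\{0,\dots,m\}$ for $i\in K$. A *distribution* is a vector $X\in\{0,\dots,m\}^K$ with $\sum_i x_i=n$. Its objectives are
$$T(X)=\max_i f_i(x_i),\qquad E(X)=\sum_i g_i(x_i).$$
The task is to output the Pareto front and one distribution for each of its points.

Put $N=k(m+1)$. Times are arbitrary numbers and are only compared. Except in Section 7, energies are nonnegative integers bounded by $N^{O(1)}$, or $\infty$ for a forbidden load. We use a word RAM, and randomized algorithms succeed with high probability. The notation $\tilde O$ hides polylogarithmic factors.

The loads lie on a common grid, as in the experiments and the complexity analysis of [1]. Some such restriction is necessary: with arbitrary integer domains, feasibility alone contains Subset Sum.

The convention $f_i(0)=g_i(0)=0$ of [1] is a special case of ours. Our lower bounds also transfer to it. Shift all loads up by $H=km+1$, add $kH$ to $n$, and forbid the loads $1,\dots,H-1$. No distribution can then use load $0$, and $m$ grows by a factor $O(k)$.

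### 3.1. Thresholds and tables

Define
$$E^*(t)=\min\{E(X):T(X)\le t\}.$$
The front consists of the pairs $(t,E^*(t))$ at which this nonincreasing step function drops. At such a $t$, every minimizer is Pareto optimal. Conversely, the front determines $E^*$.

An *item* is a pair $(i,x)$. Number the $N$ items in nondecreasing order of $f_i(x)$, breaking ties by increasing $x$. Let $g_i^{(a,b]}$ agree with $g_i$ on the items with numbers in $(a,b]$, and be $\infty$ at all other integers.

Write $(A*B)(y)=\min_x\{A(x)+B(y-x)\}$. For $S\subseteq K$, let $P_S^a$ be the convolution of the functions $g_i^{(0,a]}$, $i\in S$. The empty convolution is $0$ at $0$ and $\infty$ elsewhere. Put
$$e_a=P_K^a(n).$$
If exactly $a$ items have time at most $t$, then $E^*(t)=e_a$. It therefore suffices to compute $e_1,\dots,e_N$ with minimizers.

A convolution of length $L$ reveals its minimizing indices if we replace $A(x)$ by $LA(x)+x$ and $B$ by $LB$. We can therefore store a partial distribution with each finite table entry, at an extra cost of $O(k)$ per entry. From now on we discuss only the values.

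Call $\mu\in(1,2]$ *admissible* if $(\min,+)$-convolution of length $L$ on polynomially bounded integers takes randomized time $\tilde O(L^\mu)$. Some $\mu<2$ is admissible [5]. For entries bounded by $N^{O(1)}$, a convolution of length $L=O(N)$ then costs
$$\tilde O(LN^{\mu-1}).\tag{3.1}$$
Indeed, use the fast algorithm when $L\ge N^{\mu-1}$ and the quadratic one otherwise.

A balanced binary tree of convolutions now computes any one $e_a$ in time $\tilde O(N^\mu)$. Binary search over $a$ finds the Pareto point for a given deadline or energy budget in time $O^*(m^\mu)$.

### 3.2. Moving the threshold

All our algorithms use the following update.

**Algorithm 1.** ADVANCE$(P,a,c)$

1. For $i=0,\dots,k-1$ in turn, perform step 2.
2. For every $S\ni i$, set $P_S\leftarrow\min\{P_S,\ P_{S\setminus\{i\}}*g_i^{(a,c]}\}$.

**Lemma 3.1.** *If $P_S=P_S^a$ for all $S$ before ADVANCE, then $P_S=P_S^c$ for all $S$ after it.*

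*Proof.* We have $g_i^{(0,c]}=\min\{g_i^{(0,a]},g_i^{(a,c]}\}$, and convolution distributes over minimum. By induction, after round $i$ the table $P_S$ is the convolution of $g_j^{(0,c]}$ for $j\in S$, $j\le i$, and of $g_j^{(0,a]}$ for $j\in S$, $j>i$. *End of Proof.*

## 4. The Pareto front for nondecreasing time functions

Suppose that every $f_i$ is nondecreasing. Let $\ell_i(a)$ be the number of items of processor $i$ among the first $a$ items. Its items in $(a,b]$ then have the consecutive loads $\ell_i(a),\dots,\ell_i(b)-1$.

As a result, only a short part of each table matters for thresholds in $(a,b]$. Define the integer *window*
$$W_S(a,b)=\Big[\,n-\sum_{i\notin S}\ell_i(b),\ \ n-\sum_{i\notin S}\ell_i(a)\Big].$$
It has at most $b-a+1$ elements, and $W_K(a,b)=\{n\}$.

**Algorithm 2.** WINDOWS$(a,b,P)$. Each $P_S$ is stored and updated only on $W_S(a,b)$.

1. If $b=a+1$, run ADVANCE$(P,a,b)$, output $e_b=P_K(n)$, and return.
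2. Put $c=\lfloor(a+b)/2\rfloor$.
3. Call WINDOWS$(a,c,\cdot)$ on a copy of $P$ restricted to the windows $W_S(a,c)$.
4. Run ADVANCE$(P,a,c)$.
5. Call WINDOWS$(c,b,\cdot)$ on $P$ restricted to the windows $W_S(c,b)$.

**Theorem 4.1.** *Let all time functions be nondecreasing, and let $\mu$ be admissible. Then WINDOWS$(0,N,P^0)$ computes the Pareto front in time $O^*(2^km^\mu)$.*

*Proof.* We show that at the start of each call, $P_S=P_S^a$ on $W_S(a,b)$ for all $S$. This holds for the first call.

Let $i\in S$, $y\in W_S(a,b)$ and $\ell_i(a)\le x<\ell_i(b)$. The definition of the windows gives
$$y-x\in W_{S\setminus\{i\}}(a,b).$$
Thus, when advancing from $a$ to any $c\le b$, the update of a stored entry reads only stored entries. Lemma 3.1 therefore holds on the windows.

Both $W_S(a,c)$ and $W_S(c,b)$ are contained in $W_S(a,b)$. So the invariant passes to both recursive calls, and step 1 outputs the correct value.

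A call performs at most $k2^k$ convolutions of length $O(b-a)$. At each recursion depth, the lengths $b-a$ sum to at most $N$. By (3.1), each of the $O(\log N)$ depths costs $\tilde O(k2^kN^\mu)$. Repeating each randomized convolution $O(k+\log N)$ times makes all of them correct with high probability. *End of Proof.*

**Theorem 4.2.** *Fix $k\ge3$ and $\mu\in(1,2]$. The front for nondecreasing time functions can be computed in time $\tilde O(m^\mu)$ if and only if $\mu$ is admissible.*

*Proof.* Theorem 4.1 gives one direction. For the other, let $A,B$ be arrays on $\{0,\dots,L-1\}$ with entries in $\{0,\dots,W\}$, and put $m=n=2L-2$.

Take $g_0=A$ and $g_1=B$, extended by $\infty$, and $f_0(x)=f_1(x)=x$. Take
$$f_2(x)=m+1+x,\qquad g_2(x)=(2W+1)(m-x).$$
Any further processors have $f_i(x)=x$ and may take only load $0$, at zero energy.

At deadline $f_2(x)$, processors $0$ and $1$ are unrestricted. Giving processor $2$ less than $x$ units adds at least $2W+1$ to its energy and saves at most $2W$ elsewhere. Hence
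$$E^*(f_2(x))=g_2(x)+(A*B)(n-x)\qquad(0\le x\le m).$$
The front has $m+1$ points and determines $A*B$. *End of Proof.*

## 5. The Pareto front for time functions of arbitrary shape

Consecutive items of an irregular processor can have distant loads, so the windows are no longer short. We keep complete tables instead, and update them only once per block of items. Within a block, we combine the old tables with the few sums that the new items can form.

### 5.1. Description of the algorithm

The block update uses the following lemma, proved in the Appendix.

**Lemma 5.1.** *Fix an integer $r\ge1$, and put $\gamma_r=1/(r2^{10r+7})$. Let $A,B$ be arrays of length $N$ whose entries are $\infty$ or nonnegative integers bounded by $N^{O(1)}$. Suppose that $A$ has at most $L$ finite entries, where $N^{1/r}\le L\le N$. Then $A*B$ can be computed in randomized time $\tilde O(LN^{1-\gamma_r})$.*

Suppose that at most $s$ processors are irregular. Put $r=s+3$ and $L=\lceil N^{1/r}\rceil$.

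**Algorithm 3.** BLOCKS. Start with $P=P^0$. For $a=0,L,2L,\dots$ with $a<N$, put $b=\min\{a+L,N\}$ and do the following.

1. For each $c\in(a,b]$ and each $J\subseteq K$, list the finite entries of the convolution $Q_J^c$ of the functions $g_i^{(a,c]}$, $i\in J$.
2. For each $c\in(a,b]$, output
$$e_c=\min_{J\subseteq K}\ \min_y\ \{Q_J^c(y)+P_{K\setminus J}(n-y)\}.$$
3. Run ADVANCE$(P,a,b)$, using Lemma 5.1 for the convolutions.

### 5.2. Correctness and complexity

**Theorem 5.2.** *Fix $s$, and put $\delta_s=\gamma_{s+3}$. If at most $s$ processors are irregular, BLOCKS computes the Pareto front in time $O^*(2^km^{2-\delta_s})$. In particular, for fixed $k$ and arbitrary functions it takes time $\tilde O(m^{2-\delta_k})$.*

*Proof.* By Lemma 3.1, $P=P^a$ at the start of each block. A distribution that uses only the first $c$ items determines the set $J$ of processors whose item lies in $(a,c]$. It also determines their total load $y$. Minimizing separately on $J$ and on $K\setminus J$ gives the formula in step 2.

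We next bound the lists in step 1. In $(a,c]$, each nondecreasing processor has consecutive loads, and there are at most $L$ items altogether. The total load of the nondecreasing processors in $J$ therefore takes at most $L$ values. Each irregular processor has at most $L$ choices. So $Q_J^c$ has at most $L^{s+1}$ finite entries.

For any $i\in J$, we obtain $Q_J^c$ from $Q_{J\setminus\{i\}}^c$ by examining at most $L^{s+2}$ pairs. Over all $c$, steps 1 and 2 cost
$$O^*(2^kNL^{s+2})=O^*(2^kN^{2-1/r}).$$

There are $O(N/L)$ blocks. In each, step 3 performs at most $k2^k$ convolutions in which one factor has at most $L$ finite entries. By Lemma 5.1, these cost $O^*(2^kN^{2-\gamma_r})$ in total, including repetitions to reduce the error. Since $\gamma_r<1/r$, the bound follows. *End of Proof.*

## 6. A lower bound for many processors

The Orthogonal Vectors problem gives $a_0,\dots,a_{v-1}$ and $b_0,\dots,b_{v-1}$ in $\{0,1\}^d$. It asks whether some $a_\tau$ is orthogonal to some $b_j$. The hypothesis states that for every $\varepsilon>0$ there is $c$ such that no randomized algorithm solves the case $d=\lceil c\log v\rceil$ in time $O(v^{2-\varepsilon})$.

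Our reduction assigns one deadline to each $a_\tau$. At that deadline, certain processors gain a newly affordable load of low energy. Taking these loads leaves a prescribed set of the other processors to search for a vector orthogonal to $a_\tau$.

**Theorem 6.1.** *Let $0<\varepsilon<1$, and consider instances with $f_i(x)=x$ for all $i$.*

1. *An algorithm for the front with time $2^{o(k)}m^{2-\varepsilon}$ would refute the Orthogonal Vectors hypothesis.*
2. *An algorithm with time $k^{O(1)}m^{2-\varepsilon}$ would solve Orthogonal Vectors in time $d^{O(1)}v^{2-\varepsilon/3}$ in every dimension.*

*Proof.* **Labels.** Fix an integer $\ell\ge3$ with $(2-\varepsilon)\ell/(\ell-2)\le2-\varepsilon/2$. Put $u=\lceil(\ell v)^{1/(\ell-2)}\rceil$ and $U=(du)^\ell$.

The vectors of $\{0,\dots,u-1\}^\ell$ have at most $\ell u^2$ different norms, so some $v$ of them have the same norm. Read these in base $du$ as integers $\beta_0,\dots,\beta_{v-1}<U$. A sum of $d$ labels has no carries, and the squared norm is strictly convex. Hence
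$$\beta_{j_1}+\dots+\beta_{j_d}=d\beta_j\quad\Longleftrightarrow\quad j_1=\dots=j_d=j.\tag{6.1}$$

**Instance.** Put $\lambda=\lfloor\log_2v\rfloor+1$, $D=d+\lambda$ and $H=4Dv+3dU+1$. Let $w_\tau\in\{0,1\}^D$ consist of $a_\tau$ followed by the $\lambda$ bits of $v-\tau$, least significant first.

Create a processor $(e,z)$ for each $1\le e\le D$ and $z\in\{0,1\}$, and one further processor, the *checker*. Only the following loads have finite energy.

- The checker may take $d(U-\beta_j)$ for any $j$, at energy $0$.
- For $e\le d$, processor $(e,z)$ may take $\beta_j$ whenever $z\,b_j[e]=0$, at energy $0$.
- For $e>d$, processor $(e,z)$ may take $zD2^{e-d-1}$, at energy $0$.
- Whenever $z\ne w_\tau[e]$, processor $(e,z)$ may take the *large load* $H+\tau$, at energy $v-\tau$.

Set $n=DH+Dv+dU$ and $m=H+v$.

**Correctness.** Consider a distribution of finite energy, and subtract $H$ from each large load. The remaining loads sum to at most $2Dv+2Dv+2dU+dU<H$. Since also $Dv+dU<H$, the distribution has exactly $D$ large loads.

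At deadline $H+\tau$, each large load costs at least $v-\tau$. Therefore
$$E^*(H+\tau)\ge D(v-\tau).\tag{6.2}$$
A distribution attains this bound exactly when all $D$ large loads equal $H+\tau$. Only the $D$ processors $(e,1-w_\tau[e])$ may take that load. The processors $(e,w_\tau[e])$ must then take loads of energy $0$.

The total load of such a choice is
$$D(H+\tau)+D(v-\tau)+\sum_{e\le d}\beta_{j_e}+d(U-\beta_j),$$
where $a_\tau[e]\,b_{j_e}[e]=0$ for every $e\le d$. By (6.1), this total equals $n$ exactly when every $j_e$ equals $j$. Thus equality holds in (6.2) if and only if $a_\tau$ is orthogonal to some $b_j$. The front decides this for every $\tau$.

**Size.** We have $k=2D+1=O(d+\log v)$ and $m=O(d^{\ell+1}v^{\ell/(\ell-2)})$. The instance can be written in time $\tilde O(km)$, and $m^{2-\varepsilon}=O(d^{2\ell+2}v^{2-\varepsilon/2})$. This proves part 2. When $d=O(\log v)$, we also have $2^{o(k)}=v^{o(1)}$, which proves part 1. *End of Proof.*

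## 7. The cost of the front in pure dynamic programming

A *pure dynamic program* is a circuit of binary $\min$ and $+$ gates whose inputs are the energies $g_i(x)$. The circuit may depend arbitrarily on $n,k,m$ and the time functions. For every item time $t$ that some distribution meets, it must output $E^*(t)$, correctly for all nonnegative real energies. Its size is its number of gates.

The model excludes decisions based on energy values, such as the pruning in GBOPA. A single value $E^*(t)$ needs only $O(k^2m^2)$ gates, by convolving the tables one after another.

### 7.1. Upper bound

**Theorem 7.1.** *For all time functions and all $n$, there is a pure dynamic program of size $O(k^2m^2\min\{km,2^{k/2}\})$.*

*Proof.* Treating the $N$ thresholds separately takes $O(k^3m^3)$ gates.

Alternatively, split $K$ into two nearly equal parts $K_1,K_2$. Keep $P_S$ only for $S\subseteq K_1$ and for $S\subseteq K_2$. These families are closed under taking subsets, so Lemma 3.1 applies. Advancing by one item takes $O(2^{k/2}N)$ gates. After each item,
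$$e_a=\min_y\{P_{K_1}^a(y)+P_{K_2}^a(n-y)\}$$
takes $O(N)$ more. Infinite entries and additions of the constant $0$ are known in advance and are omitted. *End of Proof.*

### 7.2. Lower bound

**Theorem 7.2.** *Let $k\ge6$, $m\ge2$ and $f_i(x)=x$ for all $i$. For some $n$, every pure dynamic program has size*
$$\Omega\big(m^2\min\{m,2^{k/2}\}/k\big).$$

*Proof.* **A random vector.** Put $h=\lfloor k/2\rfloor$, $B=\binom kh$ and $\eta=2/m$. Make the following choices independently and uniformly:

- a deadline $t\in\{\lfloor m/2\rfloor+1,\dots,m\}$;
- a set $R\subseteq K$ of size $h$;
- a load $x_i\in\{0,\dots,\lfloor m/2\rfloor\}$ for each $i\in R$.

Put $x_i=t$ for $i\notin R$. Fix $n$ with $\Pr[\sum_i x_i=n]\ge1/(km+1)$.

Each value of $t$ has probability at most $\eta$. Given $t$ and $R$, consider $j$ disjoint sets of processors that all meet $R$. They have prescribed total loads with probability at most $\eta^j$.

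**Derivations.** Take a program of size $M$ for this $n$. A *derivation* of an output is the tree obtained by following one input at each $\min$ gate and both inputs at each $+$ gate. Its leaves form a multiset of items. The output equals the least total energy of a derivation.

Every derivation of $E^*(t)$ contains the items of a distribution of time at most $t$. To see this, give its items energy $0$ and all others energy $1$. In particular, it has at least $k$ leaves. If it has exactly $k$, they form such a distribution.

Conversely, every distribution $X$ of time at most $t$ is the leaf set of a derivation. Give its items energy $1$ and all others energy $k+1$. The output is then $k$, so a minimizing derivation has exactly the items of $X$ as leaves. Fix one such derivation for each pair $(t,X)$.

Suppose that a gate $v$ occurs in the derivations for $(t,X)$ and $(t',X')$. Exchange the two subtrees below $v$. The new derivations have $2k$ leaves together and at least $k$ each. So their leaves form distributions, of times at most $t$ and $t'$ respectively. This has two consequences.

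- In all occurrences, the subtree at $v$ has the same set of processors $I_v$ and the same total load $\sigma_v$.
- If the first subtree contains a load $t$ and the second a load $t'$, then $t=t'$. So there is at most one deadline for which the subtree at $v$ can contain a load equal to that deadline.

**Three cases.** Suppose that the random vector has total load $n$, and consider its derivation. Let $v$ be a $+$ gate in it, with inputs $v',v''$. Call $v$ *splitting* if $R$ meets each of $I_{v'}$, $I_{v''}$ and $K\setminus I_v$. The loads of these three sets are $\sigma_{v'}$, $\sigma_{v''}$ and $n-\sigma_v$, all determined by $v$.

*Case 1: some splitting gate $v$ has $I_v\not\subseteq R$.* Its subtree contains a load equal to $t$, so $v$ determines $t$ as well as three loads. This case has probability at most $M\eta^4$.

Otherwise, take the lowest node whose processor set contains $R$. Its children divide $R$ into nonempty sets $R_1,R_2$ with $|R_1|\ge|R_2|$. Since $h\ge3$, we have $|R_1|\ge2$.

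Whenever $|R_j|\ge2$, let $v_j$ be the lowest node whose processor set contains $R_j$. It is splitting, because its processor set misses $R_{3-j}$. As Case 1 does not hold, $I_{v_j}=R_j$.

*Case 2: $|R_2|=1$.* The gate $v_1$ leaves at most $k$ choices for $R$ and determines three loads. This case has probability at most $Mk\eta^3/B$.

*Case 3: $|R_2|\ge2$.* The pair $(v_1,v_2)$ determines $R$ and the loads of four disjoint nonempty subsets of $R$. It also determines $t=(n-\sigma_{v_1}-\sigma_{v_2})/(k-h)$. This case has probability at most $M^2\eta^5/B$.

**Conclusion.** Adding the three bounds gives
$$\frac1{km+1}\le M\eta^4+\frac{Mk\eta^3}{B}+\frac{M^2\eta^5}{B}.$$
One term on the right is at least a third of the left side. Hence
$$M=\Omega\Big(\min\Big\{\frac{m^3}{k},\ \frac{Bm^2}{k^2},\ m^2\sqrt{B/k}\Big\}\Big).$$
Since $B\ge2^k/(k+1)$, the last two expressions are both $\Omega(2^{k/2}m^2/k)$. *End of Proof.*

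## 8. Conclusion

For a fixed number of processors, the whole max–sum Pareto front can be computed in truly subquadratic time, whatever the shapes of the functions. With nondecreasing times and at least three processors, it has the same exponent as one $(\min,+)$-convolution. With many processors, the front is polynomially more expensive than one point. This holds for general algorithms under the Orthogonal Vectors hypothesis, and for pure dynamic programs unconditionally.

The saving $\delta_s$ is very small, and Theorem 5.2 is only an asymptotic result. On a five-processor platform, the elementary $O(m^2)$ program of Theorem 7.1 is the natural one to implement. We leave open whether $\delta_s$ can be made independent of $s$.

## Appendix. Convolution with one sparse factor

We prove Lemma 5.1 by the selected-entries method of [6, 7], using digits in a large constant base. Evaluation on a down-closed set is the trimming idea of [14].

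### A.1. Selected entries of a carry-free convolution

Let $q\ge2$, let $d$ be even, and put $V=\{0,\dots,q-1\}^d$. The *level* of a vector is the sum of its coordinates. Put $\ell=d(q-1)/2$.

**Lemma A.1.** *Let $\alpha,\beta:V\to\mathbb Z$ be supported on levels $\ell_1$ and $\ell-\ell_1$, and be given as dictionaries. Let $Q\subseteq V$ lie on level $\ell$. Then the values*
$$h(w)=\sum_{u+v=w}\alpha(u)\beta(v),\qquad w\in Q,$$
*can be computed with $(dq)^{O(1)}\big(q^de^{-2d/q^2}+4^d|Q|\big)$ arithmetic and dictionary operations.*

*Proof.* Write $(z)_j=z(z-1)\cdots(z-j+1)$, and define
$$\hat\alpha(z)=\sum_u\alpha(u)\prod_i(z_i)_{u_i}.$$
Define $\hat\beta$ in the same way. The polynomial $\hat\alpha\hat\beta$ has degree at most $\ell$. For $w$ on level $\ell$, its coefficient of $z^w$ is $h(w)$.

The mixed finite difference of order $w$ annihilates every other monomial of degree at most $\ell$, because such a monomial has some exponent smaller than the corresponding $w_i$. Therefore
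$$h(w)\prod_iw_i!=\sum_{0\le z\le w}\hat\alpha(z)\hat\beta(z)\prod_i(-1)^{w_i-z_i}\binom{w_i}{z_i}.$$

On $V$, both displayed transforms are tensor powers of lower triangular $q\times q$ matrices. Apply them one coordinate at a time. A value at $z$ then depends only on values at vectors $z'\le z$. So the whole computation can be restricted to
$$\downarrow Q=\{z\in V:z\le w\text{ for some }w\in Q\},$$
at a cost of $(dq)^{O(1)}$ per vector. This set is generated by a downward search from $Q$.

By Hoeffding's inequality, at most $q^de^{-2d/q^2}$ vectors have level at most $\ell-d$. Every other vector of $\downarrow Q$ is obtained from some $w\in Q$ by subtracting a nonnegative vector of level less than $d$. There are at most $\binom{2d}{d}\le4^d$ choices for each $w$. *End of Proof.*

### A.2. Membership in an unbalanced sumset

**Lemma A.2.** *Fix $r\ge1$. Let $\mathcal A,\mathcal B,\mathcal C$ be sets of nonnegative integers bounded by $N^{O(1)}$. Suppose that $|\mathcal A|\le L$, $|\mathcal B|,|\mathcal C|\le N$ and $N^{1/r}\le L\le N$. Then $\mathcal C\cap(\mathcal A+\mathcal B)$ can be computed in randomized time $\tilde O(LN^{1-\gamma_r})$.*

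*Proof.* We may assume that $N$ is large. It suffices to find those $c$ that have exactly one representation $c=a+b$, by the usual witness sampling [20]. Indeed, suppose that $c$ has $\kappa\ge1$ representations and $2\kappa\le2^j<4\kappa$. Keeping each element of $\mathcal A$ with probability $2^{-j}$ leaves exactly one representation with probability at least $1/8$. We try all $O(\log N)$ values of $j$, each $O(\log N)$ times.

**Parameters.** Put $q=8\cdot32^r$. Let $d$ be the least multiple of $q$ with $32^{rd}\ge N$, and put $U=q^d$. Then
$$8^dN\le U=O(8^dN),\qquad L=\Omega(32^d).$$
Identify the integers in $[0,U)$ with their base-$q$ digit vectors in $V$.

Call $w\in V$ *balanced* if each digit occurs $d/q$ times. Such vectors lie on level $\ell$. Their number $Z$ is the largest multinomial coefficient, so $Z\ge U/(d+1)^q$.

A balanced vector has $(q!)^{d/q}\ge U/e^d$ vectors below it. Choose a level $\ell_1$ containing the largest number $D$ of them. By symmetry, the same $\ell_1$ and $D$ serve for all balanced vectors, and $D\ge U/(dqe^d)$. Put
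$$\Lambda=\log^2N,\qquad\rho=\frac{U^2}{\Lambda LND}.$$
Since $\rho=O(d(8e/32)^d)$, we have $\rho\le1$ for large $N$.

**One trial.** Sample each element of $\mathcal A$ independently with probability $\rho$. Choose a uniformly random prime $p\in[U,2U]$ and independent uniform residues $\theta,\phi,\psi$ modulo $p$. Hash the three sets by
$$a\mapsto\theta a+\phi,\qquad b\mapsto\theta b+\psi,\qquad c\mapsto\theta c+\phi+\psi\pmod p.$$
Discard hash values outside $[0,U)$, and define the following.

- For $u$ on level $\ell_1$, $\alpha(u)$ is the sum of the sampled elements $a$ with hash $u$.
- For $v$ on level $\ell-\ell_1$, $\beta(v)$ is the number of elements $b$ with hash $v$.
- $Q$ is the set of balanced hashes of elements of $\mathcal C$.

Apply Lemma A.1. Accept an element $c$ with balanced hash $w$ if $h(w)\in\mathcal A$ and $c-h(w)\in\mathcal B$. Every accepted element lies in $\mathcal A+\mathcal B$.

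All integers involved have $O(\log N)$ bits. Since $4^d|Q|\le4^dN\le U2^{-d}$, a trial costs $\tilde O(Ue^{-2d/q^2})$.

**Success probability.** Let $c=a+b$ be a unique representation. Call $p$ *good* if both of the following hold.

1. Modulo $p$, no other element of $\mathcal A$ is congruent to $a$, and no other element of $\mathcal B$ is congruent to $b$.
2. At most $\Lambda LN/(2U)$ pairs $(a',b')\ne(a,b)$ satisfy $a'+b'\equiv c\pmod p$.

A nonzero integer of size $N^{O(1)}$ has $O(1)$ prime divisors in $[U,2U]$. It is thus divisible by $p$ with probability $O(\log N/U)$. A union bound for condition 1 and Markov's inequality for condition 2 show that $p$ is good with probability $1-o(1)$.

Fix a good $p$. The pair $(u,v)$ of hashes of $a$ and $b$ is uniform modulo $p$ and independent of $\theta$. Exactly $ZD$ pairs of digit vectors have $u$ on level $\ell_1$ and a balanced vector sum $w=u+v$. The probability that $(u,v)$ is such a pair and that $a$ is sampled is
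$$\frac{\rho ZD}{p^2}\ge\frac{Z}{4\Lambda LN}.$$
Condition on this event and on $(u,v)$. Then $c$ has hash $w$, and $(a,b)$ contributes $a$ to $h(w)$.

Unless $\theta=0$, any other contributing pair satisfies $a'+b'\equiv c\pmod p$. Condition 1 then implies $a'\not\equiv a$, so the hash $u+\theta(a'-a)$ is uniform. To contribute, $a'$ must be sampled and must hash to one of the $D$ vectors below $w$ on level $\ell_1$. This has probability at most $\rho D/U$.

By condition 2, another pair contributes with probability at most
$$\frac1p+\frac{\Lambda LN}{2U}\cdot\frac{\rho D}{U}=\frac1p+\frac12.$$
If none does, then $h(w)=a$ and $c$ is accepted.

**Total time.** A trial accepts $c$ with probability $\Omega(Z/(\Lambda LN))$. As $q$ is constant and $d=O(\log N)$, $\tilde O(LN/U)$ trials find all uniquely represented elements with high probability. Their total cost is $\tilde O(LNe^{-2d/q^2})$. Finally, $d\ge\ln N/(r\ln32)$ gives
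$$e^{-2d/q^2}\le N^{-1/(2rq^2)}=N^{-\gamma_r}.$$
*End of Proof.*

### A.3. Proof of Lemma 5.1

We use the standard scaling argument. Put $A_j=\lfloor A/2^j\rfloor$, $B_j=\lfloor B/2^j\rfloor$ and $C_j=A_j*B_j$, keeping infinite entries infinite.

For some $j=O(\log N)$, the only possible finite value of $C_j(y)$ is $0$. At every smaller $j$, the same entries are finite, and
$$C_j(y)\in2C_{j+1}(y)+\{0,1,2\}.$$
Thus, as $j$ decreases to $0$, each entry has at most three candidates.

Form the following sets from the finite entries:
$$\mathcal A=\{x+2NA_j(x)\},\qquad\mathcal B=\{x+2NB_j(x)\}.$$
Two indices sum to less than $2N$. So a candidate value $z$ is attained at index $y$ exactly when $y+2Nz\in\mathcal A+\mathcal B$. The least attained candidate is $C_j(y)$; if there is none, the entry is infinite.

There are at most $6N$ candidates, so six calls to Lemma A.2 suffice for each $j$. The last stage gives $C_0=A*B$. *End of Proof.*

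## References

[1] H. Khaleghzadeh, R. R. Manumachu, and A. Lastovetsky, *Novel bi-objective optimization algorithms minimizing the max and sum of vectors of functions*, arXiv:2209.02475, 2022.

[2] H. Khaleghzadeh, M. Fahad, A. Shahid, R. R. Manumachu, and A. Lastovetsky, *Bi-objective optimization of data-parallel applications on heterogeneous HPC platforms for performance and energy through workload distribution*, IEEE Trans. Parallel Distrib. Syst., 32 (2021), pp. 543–560.

[3] P. Hansen, *Bicriterion path problems*, in Multiple Criteria Decision Making Theory and Application, Springer, 1980, pp. 109–127.

[4] C. T. Bornstein, N. Maculan, M. Pascoal, and L. L. Pinto, *Multiobjective combinatorial optimization problems with a cost and several bottleneck objective functions: An algorithm with reoptimization*, Comput. Oper. Res., 39 (2012), pp. 1969–1976.

[5] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.

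[6] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu, *3SUM made simpler (without matrix multiplication), k-SUM hypothesis refuted for odd k, and real 3SUM/APSP derandomized*, arXiv:2610.42012, 2026.

[7] *3SUM in $O(n^{1.921})$ time via selected-entries subset convolution*, arXiv:2612.10907, 2026.

[8] *Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations*, arXiv:2612.27091, 2026.

[9] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk, *On problems equivalent to (min,+)-convolution*, ACM Trans. Algorithms, 15 (2019).

[10] J. Pawlewicz, *Multiple-choice knapsack with small items*, arXiv:2611.15780, 2026.

[11] H. Zhou, *On the structure of (min,+) convolution*, arXiv:2608.13310, 2026.

[12] G. Gokaj, M. Künnemann, S. Storandt, and C. Truschel, *Approximating Pareto sum via bounded monotone min-plus convolution*, arXiv:2603.25449, 2026.

[13] J. van der Hoeven, *Relax, but don't be too lazy*, J. Symbolic Comput., 34 (2002), pp. 479–542.

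[14] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto, *Trimmed Moebius inversion and graphs of bounded degree*, Theory Comput. Syst., 47 (2010), pp. 637–654.

[15] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA, 32 (1946), pp. 331–332.

[16] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, *SETH-based lower bounds for Subset Sum and Bicriteria Path*, arXiv:1704.04546, 2017.

[17] M. Jerrum and M. Snir, *Some exact complexity results for straight-line computations over semirings*, J. ACM, 29 (1982), pp. 874–897.

[18] S. Jukna, *Lower bounds for tropical circuits and dynamic programs*, arXiv:1406.3065, 2014.

[19] R. Williams, *A new algorithm for optimal 2-constraint satisfaction and its implications*, Theoret. Comput. Sci., 348 (2005), pp. 357–365.

[20] R. Seidel, *On the all-pairs-shortest-path problem in unweighted undirected graphs*, J. Comput. System Sci., 51 (1995), pp. 400–403.
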